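\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Learning from a Single Graph at the I.I.D.\ Rate,\\ for General Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
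\maketitle

\begin{abstract}
In graph representation learning, a predictor is often trained on one graph whose vertices are dependent and whose receptive fields overlap. Known guarantees for this setting rely on a particular cause of learnability, such as uniform stability, sample compression or finite VC dimension. We show that learnability alone is enough. Take any problem with bounded loss in Vapnik's general setting, over a finite alphabet of arbitrary size, that can be learned from $n$ i.i.d.\ examples with excess risk $r(n)$, where $r$ satisfies a mild regularity condition. We prove that it can be learned from a single graph on $N$ vertices with expected excess risk $O(r(N/(\kappa\log N))+1/N)$. Here $\kappa$ measures the dependence, and $\kappa\le\Delta^2/(1-\alpha)$ for receptive fields of size $\Delta$ under Dobrushin's condition with coefficient $\alpha$. The logarithm disappears when the vertices are independent or their conditional probabilities are bounded below. Two lower bounds complement the result: \textbf{(1)} for every problem, the effective sample size $N/\kappa$ is the best possible; \textbf{(2)} worst-case dependence cannot be replaced by average dependence.
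\end{abstract}

\section{Introduction}
Algorithms for graph representation learning (GRL) predict the label of a vertex from the features in its \emph{receptive field}. The training set is frequently one large graph. Its $N$ examples are dependent for two reasons: the vertices interact, and different receptive fields share vertices. London, Huang and Getoor \cite{london} showed that one large structured example can suffice for generalization. He and Bruna \cite{hb} studied this phenomenon in GRL. They traced it to weak dependence between vertices, stability of the algorithm, and sparsity of the receptive fields.

Behind these results lies a question that mentions no algorithm. \emph{How many independent examples is one graph worth?} For binary classification under Dobrushin's condition, without overlapping receptive fields, the answer was recently found to be of order $(1-\alpha)N$ \cite{clw}. The proof goes through uniform convergence. In general, however, a problem can be learnable although uniform convergence fails and empirical risk minimization overfits \cite{ssss}.

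The one generic tool for such problems is to stabilize a learner by running it on a small subsample \cite{ssss}. With $k$ subsampled examples the learner is $k/N$-stable, and its excess risk on the graph is at most $r(k)+\kappa k/N$. This turns an i.i.d.\ rate $\sqrt{d/n}$ into $(d\kappa/N)^{1/3}$. We show that this polynomial loss is unnecessary. Our contributions are the following.
\begin{compactenum}
\item We transfer every regular i.i.d.\ rate to a single graph, with effective sample size $N/(\kappa\log N)$ (Theorem~\ref{thm:main}). We assume no stability, convexity or complexity bound, and the vertices may have different marginals. The dependence assumption covers Dobrushin's condition in total variation for every $\alpha<1$.
\item We obtain the optimal effective sample size $N/\kappa$ when influences are bounded in ratio (Theorem~\ref{thm:sharp}). This covers independent vertices with overlapping receptive fields, and Ising models with bounded fields under Dobrushin's condition.
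\item We show that $N/\kappa$ cannot be improved for any problem, and that bounded average dependence does not suffice (Theorem~\ref{thm:lower}).
\end{compactenum}

\section{Related Work}
Uniform stability was introduced in \cite{be}, and its generalization bounds were sharpened in \cite{fv,bkz,nn}. Stability bounds for dependent data appear in \cite{london,hb,zhang}. These results analyze a given stable algorithm. They do not say whether a problem admits an algorithm with a good rate.

The closest works are those of Dagan, Daskalakis, Dikkala and Jayanti \cite{dddj} and of Chen, Liang and Wang \cite{clw}, both for samples with a common marginal. The first proves that compression schemes generalize under Dobrushin's condition, with logarithmic losses. It also proves Gaussian complexity bounds under a stronger condition on likelihood ratios. The second determines the sharp rates for VC classes under Dobrushin's condition. In their own settings these papers give more than we do, since their learners are explicit and their bounds hold with high probability. Our theorems apply to problems that have neither small compression schemes nor uniform convergence. Other approaches to graph dependence use colorings \cite{ralaivola} or an online learner \cite{abeles}.

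Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss} characterized i.i.d.\ learnability in the general setting by stability. A key step of theirs is that learnability forces the optimal empirical risk to converge to the optimal risk, with a polynomial loss in the rate. Our Lemma~\ref{lem:poisson} is a rate-preserving form of that step, and it is the starting point of our argument. A similar polynomial loss in generic reductions from transductive to PAC learning is discussed in \cite{dky}.

Our measure of dependence is the coupling independence used in the sampling literature \cite{cz}. The weights in our proofs are modeled on sequential maximal couplings, as in \cite{marton}.

\section{Preliminaries}
\subsection{Problem Formulation}
We use the model of \cite{hb}. Vertex $i\in[N]$ carries a feature and label pair $Z_i=(X_i,Y_i)$, and $\cZ=(Z_1,\dots,Z_N)$ has an unknown law $\D$. The receptive fields $\Xi(i)\ni i$ are fixed, have at most $\Delta$ elements, and satisfy $j\in\Xi(i)\Leftrightarrow i\in\Xi(j)$. Put $S_i=(Z_j)_{j\in\Xi(i)}$. The \emph{example} at $i$ is $W_i=\varphi_i(S_i)\in\cW$ for a known map $\varphi_i$. Typically $W_i$ consists of $Y_i$, the features in $\Xi(i)$ and the local topology.

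The set $\cW$ and the ranges of the $Z_i$ are finite. This avoids questions of measurability, and our constants do not depend on their sizes.

\subsection{Notations in Learning Theory}
A \emph{learning problem} is a class $\cH$ with a loss $L:\cH\times\cW\to[0,1]$ such that $\{L(h,\cdot):h\in\cH\}$ is closed. Algorithms may be randomized, and they return elements of $\cH$. The empirical risk and the risk on a fresh graph are
\[
\widehat R_{\cZ}(h)=\frac1N\sum_{i=1}^NL(h,W_i),\qquad R(h)=\E_{\cZ\sim\D}\widehat R_{\cZ}(h).
\]
The i.i.d.\ minimax excess risk is
\[
\varepsilon(n)=\min_{\mathcal A}\max_P\Big[\E_{V\sim P^n}\E_{W\sim P}L(\mathcal A(V),W)-\min_{h\in\cH}\E_{W\sim P}L(h,W)\Big],
\]
where $P$ ranges over all distributions on $\cW$.

\begin{definition}[Regular rate]
Let $0<\theta<1$. A function $r:(0,\infty)\to(0,\infty)$ is a \emph{$\theta$-regular rate} for the problem if $r$ is nonincreasing, $x^\theta r(x)$ is nondecreasing, and $\varepsilon(n)\le r(n+1)$ for all $n\ge0$.
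\end{definition}
The basic example is $r(x)=\sqrt{d/x}$ with $\theta=1/2$. Slower polynomial rates are also covered. We write $C_\theta$ for constants that depend only on $\theta$.

\subsection{Weak Dependency}
A \emph{point at site $i$} is a pair consisting of $i$ and a possible value of $S_i$. Let $\cX$ be the set of all points. We identify $S=(S_1,\dots,S_N)$ with its set of $N$ points. For $T\subset\cX$ with $\Pb(T\subset S)>0$, let $\Pb_T$ and $\E_T$ refer to the law of $S$ given $T\subset S$. Put
\[
p_T(z)=\Pb_T(z\in S),\qquad p=p_\emptyset,\qquad T+x=T\cup\{x\}.
\]
In the next two definitions, $T$ ranges over all such sets, $x$ ranges over points with $p_T(x)>0$, and $\kappa\ge1$.

\begin{definition}[Coupling influence]\label{def:coupling}
$\D$ has \emph{coupling influence} at most $\kappa$ if $\Pb_T$ and $\Pb_{T+x}$ can always be coupled so that the expected number of sites at which they differ is at most $\kappa$.
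\end{definition}

For $u,v\ge0$ let $\delta(u,v)=|u-v|/\max(u,v)$, with $\delta(0,0)=0$. This is a metric.

\begin{definition}[Ratio influence]\label{def:ratio}
$\D$ has \emph{ratio influence} at most $\kappa$ if there is a symmetric nonnegative matrix $\Gamma$, with row sums at most $\kappa$, such that $\delta(p_{T+x}(z),p_T(z))\le\Gamma_{ij}$ whenever $x$ is at site $i$ and $z$ is at site $j$.
\end{definition}

\subsection{Discussion}
Both definitions count how many examples are affected when one example is revealed. Neither requires any two vertices to be independent or far apart. So one cannot in general extract a large independent subsample and discard the rest. Section~\ref{sec:est} bounds both quantities in terms of $\Delta$ and the Dobrushin coefficient.

\section{Learning from a Single Graph}

\begin{theorem}[Single Graph Learnability]\label{thm:main}
Let $r$ be a $\theta$-regular rate for a learning problem, and let $N\ge2$ and $\kappa\ge1$. There is an algorithm $\cZ\mapsto h_{\cZ}$ such that, for every $\D$ with coupling influence at most $\kappa$,
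\[
\E R(h_{\cZ})\le\E\min_{h\in\cH}\widehat R_{\cZ}(h)+C_\theta\,r\Big(\frac N{\kappa\log N}\Big)+\frac1N .
\]
\end{theorem}

\begin{remark}
The first term on the right is at most $\min_hR(h)$ and at most $\E\widehat R_{\cZ}(h_{\cZ})$. The theorem therefore bounds both the excess risk and the generalization gap. The algorithm knows nothing about $\D$ except $\kappa$.
\end{remark}

\begin{theorem}[Sharp Rate]\label{thm:sharp}
In the same setting, there is an algorithm such that, for every $\D$ with ratio influence at most $\kappa$,
\[
\E R(h_{\cZ})\le\E\min_{h\in\cH}\widehat R_{\cZ}(h)+C_\theta\,r(N/\kappa).
\]
\end{theorem}

For the lower bounds, take $\Xi(i)=\{i\}$ and $W_i=Z_i$, and partition the vertices into groups. Call $\D$ \emph{grouped} if the examples agree within each group and different groups are independent. Both influences are then at most the size of the largest group.

\begin{theorem}[Lower Bounds]\label{thm:lower}\hfill
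\begin{compactenum}
\item For every learning problem, the minimax excess risk over grouped laws with $n$ groups of size $\kappa$ is $\varepsilon(n)=\varepsilon(N/\kappa)$.
\item There are universal constants $c,C>0$ such that the following holds for infinitely many $N$. Some problem has $\varepsilon(n)\le C/\sqrt{n+1}$ for all $n$, and yet has minimax excess risk at least $cN^{-1/3}$ over the grouped laws of a partition in which a uniformly random vertex has expected group size at most $2$.
\end{compactenum}
\end{theorem}

\begin{remark}
Suppose that $\varepsilon$ is comparable to a regular rate. Theorems~\ref{thm:sharp} and~\ref{thm:lower} then determine the minimax excess risk under ratio influence $\kappa$ up to constants: it is $\varepsilon(N/\kappa)$. He and Bruna \cite{hb} list the dependence of their bounds on the largest receptive field as a limitation. The second part of Theorem~\ref{thm:lower} shows that an average measure of overlap cannot give the i.i.d.\ rate in general, for any algorithm.
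\end{remark}

\paragraph{Idea of the proofs.}
Run the i.i.d.\ learner on about $N/\kappa$ random examples of the graph. Its output is nearly optimal on the training graph. A constant fraction of the test distribution is correlated with this subsample, and a stability argument pays for that fraction in full.

We give those test examples smaller weights instead, in such a way that the reweighted test distribution is a martingale as the subsample grows. Learnability implies that the optimal risk changes little along such a martingale (Lemma~\ref{lem:mart}). Under any prior on $\D$, it follows that some hypothesis is good for the posterior mean of the test distribution. The minimax theorem then gives a single algorithm for all $\D$.

\section{Influence Estimation}\label{sec:est}
Suppose that $\D$ has full support. Let $I_{uv}$ be the largest total variation distance between the conditional laws of $Z_v$ given two assignments of the other vertices that differ only at $u$. We use Dobrushin's condition in the form
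\[
\max_u\sum_{v\ne u}I_{uv}\le\alpha<1.
\]
For example, an Ising model with couplings $J_{uv}$ satisfies it if $\sum_v\tanh|J_{uv}|\le\alpha$ for all $u$.

\begin{lemma}[Influence of receptive fields]\label{lem:dob}\hfill
\begin{compactenum}
\item Under Dobrushin's condition, the coupling influence is at most $\Delta^2/(1-\alpha)$.
\item If also $\Pb(Z_v=y\mid Z_{-v})\ge p_{\min}$ for all $v$ and $y$, the ratio influence is at most $\Delta^2/(p_{\min}(1-\alpha))$.
\item If the $Z_i$ are independent, the ratio influence is at most $\max_i|\{j:\Xi(i)\cap\Xi(j)\ne\emptyset\}|\le\Delta^2$.
\end{compactenum}
\end{lemma}

The disjoint union of $m$ independent copies of the graph has the same $\Delta$, the same $\alpha$ and the same risk. This gives the following bound.

\begin{corollary}[$m$-Graphs Learnability]
Under Dobrushin's condition, a problem with $\theta$-regular rate $r$ can be learned from $m\ge1$ independent graphs with expected excess risk at most
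\[
C_\theta\,r\Big(\frac{(1-\alpha)\,mN}{\Delta^2\log(mN)}\Big)+\frac1{mN}.
\]
In case 2 of Lemma~\ref{lem:dob}, the bound $C_\theta\,r\big(p_{\min}(1-\alpha)mN/\Delta^2\big)$ is also attainable.
\end{corollary}

\begin{remark}
Only the total number $mN$ of vertices matters. A bound for $m$ graphs that improves with $N$ was asked for in \cite{hb}, in the context of stable algorithms. Any proof of a regular i.i.d.\ rate can be inserted here. It may come from a complexity bound for a graph neural network, or from an online-to-batch conversion for a problem without uniform convergence.
\end{remark}

\section{Discussion}
\subsection{Limitations}
\begin{compactenum}
\item The algorithms come from the minimax theorem. We make no claim about their running time, or about SGD.
\item The bounds hold in expectation and over finite alphabets.
\item The i.i.d.\ learner must return elements of the class with which it competes. The proofs use this repeatedly.
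\item Our Dobrushin condition bounds the total influence exerted by a vertex, whereas \cite{dddj,clw} bound the total influence received. The two agree when the influences are symmetric.
\end{compactenum}

\subsection{Open Problems and Future Work}
\begin{compactenum}
\item Can the logarithm in Theorem~\ref{thm:main} be removed?
\item Do the theorems hold with probability $1-\eta$, with an additive term of order $\sqrt{\kappa\log(1/\eta)/N}$?
\item Is there an efficient reduction, given oracle access to the i.i.d.\ learner?
\end{compactenum}

\section{Conclusion}
For every learning problem with a regular rate, a weakly dependent graph on $N$ vertices is worth $N/\kappa$ independent examples, up to at most one logarithm. The graph enters only through $\kappa$, and the problem enters only through its i.i.d.\ rate.

\section{Appendix}

\subsection{Notation and Standard Facts}
For a signed measure $\nu$, let $\nu_+$, $\nu_-$ and $|\nu|$ be its pointwise positive part, negative part and absolute value. Let $\|\nu\|$ be its $\ell_1$ norm. Sets of points are identified with their counting measures.

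Each point determines an example, so each $h\in\cH$ has a loss vector in $[0,1]^{\cX}$. Let $\cK$ be the convex hull of these vectors. It is compact, and its elements are the expected loss vectors of randomized hypotheses. For $\nu\ge0$ put
\[
\Phi(\nu)=\min_{A\in\cK}\ip\nu A .
\]
The function $\Phi$ is concave, positively homogeneous, superadditive, nondecreasing and $1$-Lipschitz. We have $\Phi(S)=N\min_h\widehat R_{\cZ}(h)$ and $\Phi(p)=N\min_hR(h)$.

\paragraph{Reduction to a prior.}
An algorithm is a map $S\mapsto B(S)\in\cK$. These maps form a compact convex set, on which $\E_{\D}[\ip p{B(S)}-\Phi(S)]$ is affine and continuous. By the minimax theorem, it suffices to find a good algorithm for each finitely supported prior on the admissible laws $\D$. For such a prior put
\[
Q=\E[\,p\mid S\,].
\]
The best algorithm for the prior has value $\E\Phi(Q)-\E\Phi(S)$. To prove Theorems~\ref{thm:main} and~\ref{thm:sharp}, we must bound this by $N$ times the claimed error.

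\paragraph{Poisson processes.}
Let $\Poi(\gamma)$ be a Poisson process with finite intensity $\gamma$ on a countable set, and let $D_aF(\pi)=F(\pi+a)-F(\pi)$. For $\Pi=\Poi(\gamma)$ we use the Mecke formula and the derivative formula \cite{lp}:
\[
\E\sum_{a\in\Pi}F(a,\Pi)=\sum_a\gamma(a)\,\E F(a,\Pi+a),\qquad
\frac{\partial}{\partial\gamma(a)}\E F(\Pi)=\E D_aF(\Pi).
\]

\subsection{Two Consequences of I.I.D.\ Learnability}
Put $\omega(x)=xr(x)$ and $\omega(0)=0$. Regularity gives $\omega(\tau x)\le\tau^{1-\theta}\omega(x)$ for $\tau\le1$, and $\omega(\tau x)\le\tau\omega(x)$ for $\tau\ge1$.

\begin{lemma}\label{lem:poisson}
There is a map $\mathcal A$ from finite multisets of points to $\cK$ such that, for every $\nu\ge0$,
\[
\text{\rm(a)}\quad\E\ip\nu{\mathcal A(\Poi(\nu))}\le\Phi(\nu)+2\omega(\|\nu\|),\qquad
\text{\rm(b)}\quad\E\Phi(\Poi(\nu))\ge\Phi(\nu)-C_\theta\,\omega(\|\nu\|).
\]
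\end{lemma}
\begin{proof}
Let $x=\|\nu\|>0$. The map $\mathcal A$ orders its $n$ points at random, runs the minimax i.i.d.\ learner, and returns the expected loss vector. We have $r(n+1)\le r(x)(1+x/(n+1))$, and $\E[x/(n+1)]\le1$ when $n$ is Poisson with mean $x$. This proves (a).

For (b), let $\Pi=\Poi(\nu)$. Give its points independent Poisson multiplicities of mean one, and call the resulting multiset $\Pi'$. Given $\Pi$, it has the law of $\Poi(\Pi)$. By (a),
\[
\E\ip\Pi{\mathcal A(\Pi')}\le\E\Phi(\Pi)+2\E\omega(\|\Pi\|)\le\E\Phi(\Pi)+4\omega(x).
\]
Put $\tau=1-1/e$. The points of multiplicity zero form a $\Poi((1-\tau)\nu)$ process independent of $\Pi'$. The other points form a $\Poi(\tau\nu)$ process. So the left side is at least $(1-\tau)\Phi(\nu)+\E\Phi(\Poi(\tau\nu))$. The gap $g(\nu)=\Phi(\nu)-\E\Phi(\Poi(\nu))$ therefore satisfies
\[
g(\nu)\le4\omega(x)+g(\tau\nu).
\]
Since $g(\tau^j\nu)\to0$, iteration gives $g(\nu)\le4\omega(x)/(1-\tau^{1-\theta})$.
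\end{proof}

The next lemma extends (b) to martingales. Suppose that points $x\in\cX$ \emph{ring} during $[0,1]$ with bounded predictable intensities $c(x)$. Let $(M_s)$ be a bounded process of signed measures on $\cX$ with deterministic nonzero $M_0\ge0$. Suppose that $M$ jumps by a predictable signed measure $J_x$ when $x$ rings, and has velocity $-\sum_xc(x)J_x$ between rings. We often omit the time index.

\begin{lemma}[Martingale lemma]\label{lem:mart}
Let $t>0$ and $\ell\ge1$. Let $J^0_x$ be predictable signed measures such that, at all times and for all $x$ with $c(x)>0$,
\begin{equation}\label{eq:cond}
\|J^0_x\|\le1/t,\qquad -M_+\le J^0_x\le10M_+,\qquad\sum_xc(x)|J^0_x|\le M_+/\ell .
\end{equation}
Then every random element $A$ of $\cK$ satisfies
\begin{align*}
\E\ip{M_1}A\ge{}&\Phi(M_0)-C_\theta\|M_0\|\,r(t\|M_0\|)-\E\|(M_1)_-\|\\
&-\E\int_0^1\Big(2\sum_xc(x)\|J_x-J^0_x\|+60e^{-\ell}\|M_+\|\Big)ds .
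\end{align*}
If each $J^0_x$ has a single sign, the condition $J_x^0\le10M_+$ and the term $60e^{-\ell}\|M_+\|$ can be dropped.
\end{lemma}
\begin{proof}
Replacing $M$ by $tM$, we may assume $t=1$. Put $\Psi=-\Phi$, which is convex. We smooth $\Psi$ by Poisson noise, and pay for the jumps of $M$ by reducing the noise over time.

\emph{Step 1: smoothing.}
An \emph{atom} is a pair $a=(z,u)\in\cX\times\{1,2,\dots\}$. It stands for mass $u$ at the point $z$. For a finite measure $\zeta$ on atoms, let $\Pi_\zeta$ be the Poisson process with intensity $\zeta(z,u)/u$, read as a measure on $\cX$. Define
\[
V(\zeta)=\E\Psi(\Pi_\zeta),\qquad
\psi_\zeta(a)=\frac{\E D_a\Psi(\Pi_\zeta)}u,\qquad
\cL\psi(z,u)=\sum_{k\ge2}\frac{\psi(z,ku)-\psi(z,u)}{(k-1)!}.
\]
By the derivative formula, $V$ has gradient $\psi_\zeta$, with values in $[-1,0]$, and its second derivatives are bounded by $1$. By convexity, $D_a\Psi(\pi)/u$ is nondecreasing in $u$. Hence $\cL\psi_\zeta(a)$ is the mean of a nonnegative function of $\Pi_\zeta$. Also
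\begin{equation}\label{eq:second}
0\le D_a^2\Psi\le u,\qquad
\E D_a^2\Psi(\Pi_\zeta)=2u\big(\psi_\zeta(z,2u)-\psi_\zeta(z,u)\big)\le2u\,\cL\psi_\zeta(a).
\end{equation}
In the plane, $(1,1)$ is the mean of $(2,0)$ and $(0,2)$. It is also the mean of $(0,0)$, $(2,1)$ and $(1,2)$. Applying convexity to $(i,j)\mapsto\Psi(\pi+ia+jb)$ at these points gives
\begin{equation}\label{eq:mixed}
-D_a^2\Psi(\pi+b)-D_b^2\Psi(\pi+a)\le D_aD_b\Psi(\pi)\le\tfrac12\big(D_a^2\Psi(\pi)+D_b^2\Psi(\pi)\big).
\end{equation}

\emph{Step 2: one jump.}
Let $g$ be a signed measure on atoms with $\|g\|\le1$ and $-\zeta\le g\le10\zeta$. We claim that
\begin{equation}\label{eq:jump}
V(\zeta+g)-V(\zeta)-\ip g{\psi_\zeta}\le60\ell\,\ip{|g|}{\cL\psi_\zeta}+60e^{-\ell}\|g\|.
\end{equation}
Put $\gamma_\pm(z,u)=g_\pm(z,u)/u$ and $\zeta'=\zeta-g_-$. For $0\le\tau\le1$ the process $\Pi_{\tau g_-}$ is empty with probability at least $1/e$. Therefore
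\begin{equation}\label{eq:dom}
\E F(\Pi_{\zeta-\tau g_-})\le e\,\E F(\Pi_\zeta)\qquad\text{for all }F\ge0.
\end{equation}
First remove $g_-$. Taylor's formula, the upper bound in \eqref{eq:mixed}, \eqref{eq:dom} and \eqref{eq:second} give
\[
V(\zeta')-V(\zeta)+\ip{g_-}{\psi_\zeta}
=\int_0^1(1-\tau)\sum_{a,b}\gamma_-(a)\gamma_-(b)\,\E D_aD_b\Psi(\Pi_{\zeta-\tau g_-})\,d\tau
\le e\ip{g_-}{\cL\psi_\zeta}.
\]
Next add $g_+$. If the added atoms are $a_1,\dots,a_k$, convexity gives $\Psi(\pi+\sum_ia_i)\le k^{-1}\sum_i\Psi(\pi+ka_i)$. Let $X$ be Poisson with mean $\|\gamma_+\|\le1$. The Mecke formula and \eqref{eq:dom} give
\[
V(\zeta'+g_+)-V(\zeta')\le\sum_{z,u}g_+(z,u)\,\E\psi_{\zeta'}(z,(1+X)u)
\le\ip{g_+}{\psi_{\zeta'}}+e\ip{g_+}{\cL\psi_\zeta}.
\]
It remains to bound the cross term $\ip{g_+}{\psi_{\zeta'}-\psi_\zeta}$. It vanishes if $g$ has a single sign, and the bound $g\le10\zeta$ has not been used so far. In general, the lower bound in \eqref{eq:mixed}, \eqref{eq:dom} and the Mecke formula give
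\begin{align*}
\ip{g_+}{\psi_{\zeta'}-\psi_\zeta}
&=-\int_0^1\sum_{a,b}\gamma_+(a)\gamma_-(b)\,\E D_aD_b\Psi(\Pi_{\zeta-\tau g_-})\,d\tau\\
&\le e\sum_a\gamma_+(a)\,\E[Y_-D_a^2\Psi(\Pi_\zeta)]+e\sum_b\gamma_-(b)\,\E[Y_+D_b^2\Psi(\Pi_\zeta)],
\end{align*}
where $Y_\pm=\sum_{a\in\Pi_\zeta}g_\pm(a)/\zeta(a)$. Each $Y_\pm$ has mean at most $1$ and summands at most $10$. Thus $\E e^{Y_\pm/10}\le e^{(e-1)/10}\le2$, and $\E(Y_\pm-10\ell)_+\le20e^{-\ell}$. By \eqref{eq:second}, the cross term is at most
\[
20e\,\ell\ip{|g|}{\cL\psi_\zeta}+20e\cdot e^{-\ell}\|g\|.
\]
Since $21e\le60$, this proves \eqref{eq:jump}.

\emph{Step 3: interpolation.}
Consider the Markov chain on positive integers that starts at $1$ and is multiplied by $k\ge2$ at rate $60/(k-1)!$. Let $q_s$ be its law at time $s$, and put $F(s,\nu)=V(\nu\otimes q_{1-s})$. With $\zeta=\nu\otimes q_{1-s}$, the forward equation gives
\[
\partial_sF(s,\nu)=-60\ip\zeta{\cL\psi_\zeta}.
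\]
For almost every $s$, the drift of $F(s,(M_s)_+)$ equals
\[
\partial_sF+\sum_xc(x)\Big[F(s,(M+J_x)_+)-F(s,M_+)-\ip{\one_{M>0}J_x}{\nabla_\nu F}\Big].
\]
Replacing $J_x$ by $J_x^0$ changes the bracket by at most $2\|J_x-J^0_x\|$. By \eqref{eq:cond}, $J_x^0$ vanishes where $M\le0$, and $(M+J_x^0)_+=M_++J^0_x$. Apply \eqref{eq:jump} with $g=J_x^0\otimes q_{1-s}$. By the last condition in \eqref{eq:cond}, the terms containing $\cL\psi_\zeta$ sum to at most $-\partial_sF$. So the drift is at most the integrand in the statement of the lemma.

By Jensen's inequality, $F(1,\nu)\ge-\Phi(\nu)$. Also $\ip{M_1}A\ge\Phi((M_1)_+)-\|(M_1)_-\|$. It remains to prove
\[
F(0,M_0)\le-\Phi(M_0)+C_\theta\,\omega(\|M_0\|).
\]

\emph{Step 4: the initial value.}
The law $q_1$ has finite moments of all orders. Put $\rho=1/(1-\theta)$. By Markov's inequality, $q_1$ is stochastically dominated by the law $q^*$ that has mass $\pi_j=(1-2^{-\rho})2^{-j\rho}$ at $u_j=2^ju_0$ for $j\ge0$, where the integer $u_0$ depends only on $\theta$. Since $\psi_\zeta$ is nondecreasing in $u$, we have $V(M_0\otimes q_1)\le V(M_0\otimes q^*)$.

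The process $\Pi_{M_0\otimes q^*}$ is $\sum_ju_j\Poi(\pi_jM_0/u_j)$. By superadditivity and Lemma~\ref{lem:poisson}(b),
\[
-V(M_0\otimes q^*)\ge\Phi(M_0)-C_\theta\sum_ju_j\,\omega(\pi_j\|M_0\|/u_j)
\ge\Phi(M_0)-C_\theta\,\omega(\|M_0\|)\sum_ju_j^\theta\pi_j^{1-\theta}.
\]
The last series is at most $u_0^\theta\sum_j2^{-j(1-\theta)}$, which is finite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
For a function $\phi$ on $\cX$, write $\phi(S)=\sum_{x\in S}\phi(x)$. Since $S$ has $N$ points,
\begin{equation}\label{eq:tower}
\sum_xp_T(x)\,\E_{T+x}F=N\,\E_TF\qquad\text{for every function }F\text{ of }S.
\end{equation}

\begin{lemma}\label{lem:pin}
Let $\D$ have coupling influence at most $\kappa$, and let $\phi\ge0$.
\begin{compactenum}[\rm(a)]
\item If $\phi\le1$ and $\E_T\phi(S)\le\kappa$, then $\E_Te^{\phi(S)/(2\kappa)}\le2$.
\item $\sum_xp_T(x)\,|\E_{T+x}e^{\phi(S)}-\E_Te^{\phi(S)}|\le2\kappa\,\E_T[\phi(S)e^{\phi(S)}]$.
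\end{compactenum}
\end{lemma}
\begin{proof}
The power $\phi(S)^n$ is a nonnegative combination of indicators $\one_{B\subset S}$ with $|B|\le n$. For such $B$ of positive probability, Definition~\ref{def:coupling} gives $\|p_{T\cup B}-p_T\|\le2n\kappa$, and both measures have mass $N$.

In (a), this yields $\E_{T\cup B}\phi(S)\le(n+1)\kappa$. By induction $\E_T\phi(S)^n\le n!\,\kappa^n$, and we sum the exponential series.

The left side of (b) is $\sum_x|\mathrm{Cov}_T(e^{\phi(S)},\one_{x\in S})|$. We have
\[
\sum_x|\mathrm{Cov}_T(\one_{B\subset S},\one_{x\in S})|=\Pb_T(B\subset S)\,\|p_{T\cup B}-p_T\|\le2n\kappa\,\Pb_T(B\subset S).
\]
Summing the exponential series again proves (b).
\end{proof}

\paragraph{Step 1: the subsample.}
Give each point of $S$ an independent Poisson clock of rate $t$ on $[0,1]$. Let $T=T_s$ be the set of points that have rung by time $s$, and let $\cF_s$ be the record of the rings. Given $S$, the multiset of all rings is $\Poi(tS)$. Let $A$ be the output of $\mathcal A$ on it. By Lemma~\ref{lem:poisson}(a),
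\begin{equation}\label{eq:train}
\E\ip SA\le\E\Phi(S)+2Nr(tN).
\end{equation}
Fix $\D$. The total ring rate is $tN$ for every $S$, so the law of $S$ given $\cF_s$ is $\Pb_{T_s}$. In the filtration $(\cF_s)$, the point $x$ therefore rings with intensity $tp_T(x)$.

In this proof we take $t=1/(2\kappa\lambda)$, where $\lambda\ge17$ is a large universal multiple of $\log N$.

\paragraph{Step 2: the weights.}
If $p_T(z)$ and $p_T(x)$ are positive, let
\[
\varrho(z,x)=\frac{p_{T+x}(z)}{p_T(z)}=\frac{p_{T+z}(x)}{p_T(x)}.
\]
Otherwise let $\varrho(z,x)=1$. Put $f^-=(1-\varrho)_+$ and $f^+=(1-1/\varrho)_+$, with $f^+=0$ where $\varrho=0$. Both functions are symmetric and take values in $[0,1]$. They satisfy
\begin{equation}\label{eq:min}
p_T(z)(1-f^-(z,x))=p_{T+x}(z)(1-f^+(z,x))=\min\{p_T(z),p_{T+x}(z)\},
\end{equation}
and hence
\begin{equation}\label{eq:mean}
\sum_zp_T(z)f^-(z,x)=\sum_zp_{T+x}(z)f^+(z,x)=\tfrac12\|p_{T+x}-p_T\|\le\kappa.
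\end{equation}
Let $\sigma^\pm_s(z)$ be the product of the factors $1-f^\pm(z,x)$ over the rings $x$ up to time $s$, each computed just before its ring. By \eqref{eq:min} and induction,
\[
K_s(z):=p(z)\sigma^-_s(z)=p_{T_s}(z)\sigma_s^+(z).
\]
Since $K_s$ is nonincreasing in $s$, we have $K_s\le p_{T_{s'}}$ for all $s'\le s$. Define
\[
h^\pm_s(z)=t\sum_{x\in S}f^\pm(z,x),\qquad H^\pm_s=\int_0^sh^\pm_{s'}\,ds',\qquad
M^-=p\,\sigma^-e^{H^-},\qquad M^+=\one_S\,\sigma^+e^{H^+}.
\]
Given $S$, the processes $M^\pm$ have the form required by Lemma~\ref{lem:mart}. The intensities are $c(x)=t\one_{x\in S}$ and the jumps are $-f^\pm(\cdot,x)M^\pm$.

For a fixed record, $h^\pm$, $H^\pm$ and $M^\pm$ are functions of $S$. The operators $\E_T$ and $\E_{T+x}$ act on this variable with the record frozen. Put $\bar M^\pm=\E_TM^\pm$. When $x$ rings, $\bar M^\pm$ jumps to $(1-f^\pm(\cdot,x))\E_{T+x}M^\pm$. Between rings its velocity is $t\sum_xp_T(x)f^\pm(\cdot,x)\E_{T+x}M^\pm$. By \eqref{eq:tower}, $\bar M^\pm$ also has the required form, now with $c(x)=tp_T(x)$.

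Since $A$ is $\cF_1$-measurable,
\begin{equation}\label{eq:split}
7\,\E\ip SA=\E\ip{M^-_1}A+\E\ip{7S-3M_1^+}A+\E\ip{3\bar M_1^+-\bar M_1^-}A .
\end{equation}
Steps 4--6 bound these three terms from below.

\paragraph{Step 3: negligible quantities.}
By \eqref{eq:mean}, symmetry and Lemma~\ref{lem:pin}(a), applied under $\Pb_T$ and under $\Pb_{T+z}$,
\[
\E e^{\lambda h_s^-(z)}\le2,\qquad\E\big[\one_{z\in S}\,e^{\lambda h^+_s(z)}\big]\le2p(z).
\]
By Jensen's inequality, the same bounds hold for $H^\pm$. Put $\xi^\pm=\max(h^\pm,H^\pm)$ and
\[
\beta=p\,e^{2\xi^-}\one_{\xi^->1/6}+\one_S\,e^{2\xi^+}\one_{\xi^+>1/6}.
\]
Then $\E\|\beta\|\le8Ne^{-(\lambda-2)/6}$ at every time. Call a quantity \emph{negligible} if its expectation is at most $CN^Ce^{-\lambda/C}$ for a universal constant $C$. Both $\|\beta\|$ and, by \eqref{eq:tower}, $\sum_xp_T(x)\E_{T+x}\|\beta\|$ are negligible.

Let $\wt M^\pm$ be obtained from $M^\pm$ by replacing $e^{H^\pm}$ with $\min(e^{H^\pm},2)$. Then
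\begin{equation}\label{eq:trunc}
(M^+-\wt M^+)+(M^--\wt M^-)\le\beta,
\end{equation}
and both differences are nonnegative.

\paragraph{Step 4: the first term.}
Condition on $S$. For each $\D$, let $J_x^0$ be the jump of $M^-$ restricted to the points $z$ with $\xi^-(z)\le1/6$. It is nonpositive and at least $-M^-$. By \eqref{eq:mean},
\[
\|J^0_x\|\le2\sum_zK(z)f^-(z,x)\le2\kappa\le1/t,\qquad t\sum_{x\in S}|J^0_x|\le M^-,\qquad t\sum_{x\in S}\|J_x-J_x^0\|\le\|\beta\|.
\]
Average these inequalities over the posterior of $\D$ given $S$. The rings are independent of $\D$ given $S$, so the posterior average of $M^-$ again has the form required by Lemma~\ref{lem:mart}. It starts at $Q$. The single-sign case with $\ell=1$ gives
\begin{equation}\label{eq:t1}
\E\ip{M_1^-}A\ge\E\Phi(Q)-C_\theta Nr(tN)-\text{negligible}.
\end{equation}

\paragraph{Step 5: the second term.}
Condition on $\D$ and $S$. The process $M=7S-3M^+$ starts at $4S$ and has jumps $J_x=3f^+(\cdot,x)M^+\ge0$. By \eqref{eq:trunc}, $M_-\le3\beta$.

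Suppose that $\xi^+(z)\le1/6$ for all $z\in S$. Then $M\ge S$, and we put $J^0_x=J_x$. Using the symmetry of $f^+$, for $x,z\in S$ we get
\[
t\|J_x\|\le6h^+(x)\le1,\qquad t\sum_{x\in S}J_x(z)\le6h^+(z)\le M(z).
\]
Otherwise put $J_x^0=0$. In that case $\|\beta\|\ge1$, so $\|J_x\|\le3(2N+\|\beta\|)\le9N\|\beta\|$. The single-sign case of Lemma~\ref{lem:mart} with $\ell=1$ gives
\begin{equation}\label{eq:t2}
\E\ip{7S-3M_1^+}A\ge4\,\E\Phi(S)-C_\theta Nr(tN)-\text{negligible}.
\end{equation}

\paragraph{Step 6: the third term.}
Condition on $\D$ and use the filtration $(\cF_s)$. The process $M=3\bar M^+-\bar M^-$ starts at $2p$. Where $K(z)=0$, both $M$ and its jumps vanish. At the other points put
\[
G^-_T(z)=\E_T\min(e^{H^-(z)},2),\qquad G^+_T(z)=\E_{T+z}\min(e^{H^+(z)},2).
\]
Define $G^\pm_{T+x}$ in the same way, with the record frozen. If $p_{T+x}(z)=0$, set $G^+_{T+x}(z)=1$. All these numbers lie in $[1,2]$. Abbreviate $f^\pm(\cdot,x)$ to $f^\pm$. The truncated versions of $M$ and of its jump $J_x$ are
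\[
\wt M=K(3G_T^+-G^-_T),\qquad \wt J_x=K(1-f^-)(3G^+_{T+x}-G^-_{T+x})-\wt M .
\]
They satisfy $K\le\wt M\le5K$ and $-\wt M\le\wt J_x\le4K$. By \eqref{eq:trunc},
\begin{equation}\label{eq:close}
|M-\wt M|\le3\E_T\beta,\qquad|J_x-\wt J_x|\le3\E_T\beta+3\E_{T+x}\beta .
\end{equation}
In particular, $\|M_-\|$ is negligible.

\emph{Size of a jump.} By \eqref{eq:min},
\[
\wt J_x=3\big[(1-f^+)\E_{T+x}\wt M^+-\E_T\wt M^+\big]-\big[(1-f^-)\E_{T+x}\wt M^--\E_T\wt M^-\big].
\]
By \eqref{eq:mean}, $\|f^\pm\,\E_{T+x}\wt M^\pm\|\le2\kappa$. Now let $S$ and $S'$ differ at $d$ sites. The function $\min(e^H,2)$ is $2$-Lipschitz in $H$. From $K_s\le p_{T_{s'}}$ and \eqref{eq:mean} we get
\[
\|\wt M^-(S)-\wt M^-(S')\|\le2\cdot2d\cdot t\kappa\le2d.
\]
For $\wt M^+$, the points outside $S\cap S'$ contribute at most $4d$. On $S\cap S'$ we use the symmetry of $f^+$. This gives
\begin{align*}
\|\wt M^+(S)-\wt M^+(S')\|
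&\le4d+2\sum_{y\in S\setminus S'}H^+(y;S)+2\sum_{y\in S'\setminus S}H^+(y;S')\\
&\le8d+2\|\beta(S)\|+2\|\beta(S')\|.
\end{align*}
Integrating over the coupling in Definition~\ref{def:coupling}, we obtain
\begin{equation}\label{eq:size}
\|\wt J_x\|\le34\kappa+6\E_T\|\beta\|+6\E_{T+x}\|\beta\|.
\end{equation}
Note that $34\kappa\le1/t$.

\emph{Rate of jumps at a point.} Call $z$ \emph{good} if $K(z)>0$ and $6N\,\E_T\beta(z)\le K(z)$. At a good point $M\ge K/2$. By \eqref{eq:min} with $z$ and $x$ exchanged, at the point $z$ we have
\[
p_T(x)|\wt J_x|\le5Kp_T(x)f^-+3Kp_{T+z}(x)\,|G^+_{T+x}-G^+_T|+Kp_T(x)\,|G^-_{T+x}-G^-_T| .
\]
Sum over $x$. The first term contributes at most $5\kappa K$. For fixed $z$ and a fixed record, $H^\pm(z)$ has the form $\phi(S)$ with $\phi\ge0$. Apply Lemma~\ref{lem:pin}(b) to $e^{H^\pm}$, and apply \eqref{eq:tower} to the part removed by truncation. Since $K\le\min(p,p_T)$, each of the sums
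\[
K\sum_xp_{T+z}(x)|G^+_{T+x}-G^+_T|\qquad\text{and}\qquad K\sum_xp_T(x)|G^-_{T+x}-G^-_T|
\]
is at most $2\kappa(K+\E_T\beta)+2N\E_T\beta\le3\kappa K$. So at good points
\begin{equation}\label{eq:rate}
\sum_xtp_T(x)|\wt J_x|\le17\kappa tK\le(17/\lambda)M.
\end{equation}

\emph{Choice of $J^0$.} Take $\max(\wt J_x,-M)$ at good points and $0$ elsewhere. If the norm of this measure exceeds $1/t$, scale it down to norm $1/t$. Call the result $J^0_x$. By \eqref{eq:rate}, it satisfies \eqref{eq:cond} with $\ell=\lambda/17$.

At points that are not good, $|\wt J_x|\le5K\le30N\E_T\beta$. Taking the maximum with $-M$ changes $\wt J_x$ by at most $|M-\wt M|$. Together with \eqref{eq:close} and \eqref{eq:size}, this shows that $\sum_xtp_T(x)\|J_x-J_x^0\|$ is negligible. So is $e^{-\ell}\|M_+\|$, because $\E\|M_+\|\le3N$. Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:t3}
\E\ip{3\bar M_1^+-\bar M^-_1}A\ge2\,\E\Phi(p)-C_\theta Nr(tN)-\text{negligible}.
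\end{equation}

\paragraph{Step 7: conclusion.}
Choose $\lambda=C\log N$ so large that the negligible terms sum to at most $1$. Insert \eqref{eq:train}, \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} into \eqref{eq:split}:
\[
\E\Phi(Q)+4\,\E\Phi(S)+2\,\E\Phi(p)\le7\,\E\Phi(S)+C_\theta Nr(tN)+1.
\]
By concavity, $\E\Phi(p)\ge\E\Phi(S)$. Hence $\E\Phi(Q)-\E\Phi(S)\le C_\theta Nr(tN)+1$. By regularity, $r(tN)\le2C\,r(N/(\kappa\log N))$. The reduction to a prior completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Use the rings and the output $A$ of Step 1 above, now with $t=1/(4\kappa)$. We choose the weights so that $\E_TM^+=\E_TM^-$ exactly. Then only martingales with single-sign jumps are needed.

\paragraph{Construction.}
Fix $\D$, and start from $M^-=p$ and $M^+=\one_S$. For $p_T(x)>0$ put
\[
\bar M^\pm_x=\E_{T+x}M^\pm,\qquad f^\pm(z,x)=1-\frac{\min\{\bar M^+_x(z),\bar M_x^-(z)\}}{\bar M^\pm_x(z)}.
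\]
Set $f^\pm(z,x)=0$ if the denominator vanishes or if $p_T(x)=0$. When $x$ rings, multiply $M^\pm$ by $1-f^\pm(\cdot,x)$. Between rings let
\[
\frac d{ds}M^\pm=tM^\pm\sum_{x\in S}f^\pm(\cdot,x).
\]
This is a finite system of differential equations, indexed by the sign, the point and the configuration $S\supset T$. Between rings, zero entries stay zero and positive entries do not decrease. So the right side is locally Lipschitz with linear growth, and there is a unique solution.

By \eqref{eq:tower}, the difference $d=\E_TM^+-\E_TM^-$ satisfies
\[
d'=t\sum_xp_T(x)(\bar M^+_x-\bar M^-_x)=tNd
\]
between rings. It is zero at time $0$ and immediately after each ring. Hence it is always zero, and
\begin{equation}\label{eq:match}
\E\ip{M_1^-}A=\E\ip{M_1^+}A .
\end{equation}

\paragraph{Size of the weights.}
Fix the record of rings. Let $\bar f_{ji}$ be the supremum of $f^\pm(z,x)$ over both signs, all times, all $z$ at site $j$ and all $x$ at site $i$. We claim that, entrywise,
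\begin{equation}\label{eq:rec}
\bar f\le\Gamma+2t\bar f\,\Gamma .
\end{equation}
Fix such $z$ and $x$, with $p_T(x)>0$. As a function of $S$, $M^\pm(z)$ is a multiple of $F(S)=\one_{B_0\subset S}\,e^{\phi(S)}$. Here $B_0=\{z\}$ for the plus sign and $B_0=\emptyset$ for the minus sign. Also $0\le\phi(y)\le t\bar f_{jl}$ for $y$ at site $l$. Expand
\[
e^{\phi(S)}=\sum_{B\subset S}w_B,\qquad w_B=\prod_{y\in B}(e^{\phi(y)}-1).
\]
Write $\Gamma(B)=\sum_{y\in B}\Gamma_{\mathrm{site}(y),i}$. Revealing the points of $B_0\cup B$ one at a time and using Definition~\ref{def:ratio}, we get
\[
\delta\big(\Pb_{T+x}(B_0\cup B\subset S),\ \Pb_T(B_0\cup B\subset S)\big)\le\Gamma(B_0)+\Gamma(B).
\]
For $y\in S$ we have $\sum_{B:\,y\in B\subset S}w_B=(1-e^{-\phi(y)})e^{\phi(S)}\le\phi(y)e^{\phi(S)}$. Therefore
\[
\E_TF\ge\E_{T+x}\Big[\one_{B_0\subset S}\sum_{B\subset S}w_B\big(1-\Gamma(B_0)-\Gamma(B)\big)\Big]
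\ge\big(1-\Gamma(B_0)-t(\bar f\Gamma)_{ji}\big)\E_{T+x}F .
\]
The same holds with $\E_T$ and $\E_{T+x}$ exchanged. Thus
\[
\delta\big(\bar M_x^\pm(z),\E_TM^\pm(z)\big)\le\Gamma(B_0)+t(\bar f\Gamma)_{ji}.
\]
Now $f^\pm(z,x)\le\delta(\bar M^+_x(z),\bar M^-_x(z))$ and $\E_TM^+=\E_TM^-$. The triangle inequality gives \eqref{eq:rec}.

Since $2t\kappa=1/2$, inequality \eqref{eq:rec} shows that all row and column sums of $\bar f$ are at most $2\kappa$. The weights therefore grow by a factor of at most $e^{2\kappa t}\le2$. So $M^-\le2p$ and $M^+\le2S$.

\paragraph{Conclusion.}
Both $p$ and $S$ have mass one at each site. Hence the jumps $J_x^\pm$ of $M^\pm$ satisfy
\[
\|J^\pm_x\|\le4\kappa=1/t,\qquad t\sum_{x\in S}|J_x^\pm|\le M^\pm/2.
\]
Given $S$, apply the single-sign case of Lemma~\ref{lem:mart}, with $J^0=J$ and $\ell=1$, to two processes. The first is the posterior average of $M^-$, which starts at $Q$. The second, for each fixed $\D$, is $3S-M^+$, which starts at $2S$ and is at least $S\ge M^+/2$. By \eqref{eq:match} and \eqref{eq:train},
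\[
\E\Phi(Q)+2\,\E\Phi(S)-C_\theta Nr(tN)\le\E\ip{M_1^-}A+\E\ip{3S-M_1^+}A=3\,\E\ip SA\le3\,\E\Phi(S)+6Nr(tN).
\]
Since $r(tN)\le4r(N/\kappa)$, the reduction to a prior completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Part 1.} In this part, as in the definition of $\varepsilon(n)$, the $n$ groups draw their examples from a common unknown law $P$. The data then consist of $n$ i.i.d.\ draws from $P$, each repeated $\kappa$ times, and $R$ is the risk under $P$. The minimax excess risk is therefore $\varepsilon(n)$. Allowing the groups to have different laws can only increase it.

\emph{Part 2.} Let $q$ be even and $N=q^3/2$. Let $\cW=([q]\times\{\pm1\})\cup\{*\}$. For each $\tau\in\{\pm1\}^q$, the hypothesis $h_\tau$ has loss $\one_{\tau_x\ne y}$ at $(x,y)$ and loss $0$ at $*$. One further hypothesis $h_0$ has constant loss $1/q$.

We first bound $\varepsilon(n)$. If $n<q^2$, return $h_0$. Its excess risk is at most $1/q\le1/\sqrt{n+1}$. Otherwise minimize the empirical risk over the $h_\tau$ on half of the sample, and compare the result with $h_0$ on the other half. The comparison costs $O(1/\sqrt n)$. Let $L^*$ be the least risk among the $h_\tau$. If $L^*\ge1/q$, then $h_0$ is optimal. If $L^*<1/q$, Bernstein's inequality and a union bound over $2^q$ hypotheses bound the expected excess risk of the minimizer by
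\[
O\big(\sqrt{L^*q/n}+q/n\big)=O(1/\sqrt n).
\]

Now form $q/2$ groups of size $q$, and let all other vertices be singletons. The large groups contain a fraction $1/q$ of the vertices, so the expected group size is at most $2$. Draw $\tau$ uniformly. Each large group receives $(x,\tau_x)$ for an independent uniform $x\in[q]$, and each singleton receives $*$. Then $R(h_\tau)=0$.

At least half of the coordinates of $\tau$ are unobserved. Given the data, every $h_{\tau'}$ therefore has expected risk at least $1/(4q)$, and $h_0$ has risk $1/q$. So the minimax excess risk is at least $1/(4q)=(2N)^{-1/3}/4$.\qed

\subsection{Proof of Lemma \ref{lem:dob}}
Set $I_{uu}=0$ and $U=\sum_{n\ge0}I^n$. The row sums of $U$ are at most $1/(1-\alpha)$. We use Dobrushin's comparison theorem \cite{dob} in the following form. If two assignments to the same set of vertices differ only on $B$, the two conditional laws have a coupling that disagrees at $v$ with probability
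\[
d_v\le\sum_{u\in B}U_{uv}.
\]
Indeed, a stationary law of two maximally coupled Gibbs samplers satisfies $d_v\le\sum_ud_uI_{uv}$ at every unassigned vertex $v$.

\emph{Part 1.} Let $x$ be at site $i$. The law $\Pb_T$ is a mixture of the laws $\Pb_{T+x'}$ over points $x'$ at site $i$. The corresponding assignments differ from that of $T+x$ on at most $\Delta$ vertices. So at most $\Delta/(1-\alpha)$ vertices disagree in expectation. Each vertex lies in at most $\Delta$ receptive fields.

\emph{Part 2.} Condition on any assignment, and take distinct unassigned vertices $u,v$. Revealing $Z_u$ changes the probability of a value of $Z_v$ by at most $U_{uv}$, and this probability is at least $p_{\min}$. The ratio $\varrho$ of the two probabilities is symmetric in the two vertices, so
\[
\delta(\varrho,1)\le\min(U_{uv},U_{vu})/p_{\min}.
\]
Suppose that $\Xi(i)$ and $\Xi(j)$ are disjoint and $p_T(z)>0$. By the chain rule, $p_{T+x}(z)/p_T(z)$ is a product of such ratios, one for each unassigned pair in $\Xi(i)\times\Xi(j)$. We may therefore take
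\[
\Gamma_{ij}=\frac1{p_{\min}}\sum_{u\in\Xi(i)}\sum_{v\in\Xi(j)}\min(U_{uv},U_{vu}).
\]
If the two fields overlap, then $\Gamma_{ij}\ge1$ and the required bound is automatic. The row sums of $\Gamma$ are at most $\Delta^2/(p_{\min}(1-\alpha))$.

\emph{Part 3.} Conditioning on the values of some vertices leaves the others independent. Take $\Gamma_{ij}=1$ if $\Xi(i)$ meets $\Xi(j)$, and $\Gamma_{ij}=0$ otherwise.\qed

\end{document}
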